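# Two-Party Weighted Matroid Intersection in Õ(n^{1/3} log W) Rounds

Claude

*Autonomous unpublished manuscript*

Alice holds a matroid $M_1$ and Bob holds a matroid $M_2$ on the same $n$-element set $S$. Both know an integer $k$ and integer weights $s$ with $|s(e)|\le W$, where $W\ge2$. They want a $k$-element common independent set of maximum weight. By Frank's theorem [11], an optimum is certified by a splitting $s=s_1+s_2$, and each player can check one half of the certificate alone. How often must they talk in order to find it?

A *round* is a message from Alice followed by one from Bob. Messages have polynomial length, so a matroid cannot in general be sent. As usual in communication complexity, the players share random bits and their local computation is unrestricted. The notation $\tilde O$ hides powers of $\log n$.

Frank's algorithm can be run in $k$ rounds. The parallel auction algorithm of Blikstad and Tu [5] gives about $n^{2/3}$ rounds, with a logarithmic factor for the weights; see also [15]. For bipartite matching with messages of $\tilde O(n)$ bits, $\tilde O(1/\varepsilon)$ rounds suffice to come within $\varepsilon n$ of the optimum [3]. A method with that rate, followed by $\varepsilon n$ augmentations, leads to $\sqrt n$ rounds, and we know of no smaller earlier bound for general matroids. The total number of bits is studied in [4, 14], and the need for interaction in allocation problems in [8].

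This note gives randomized protocols for arbitrary matroids with the following bounds.

- An optimal set and its splitting are found in $\tilde O(n^{1/3}\log W)$ rounds, with messages of $O(n^2)$ bits.
- A common independent set within $\varepsilon n$ of the maximum cardinality is found in $\tilde O(1/\sqrt\varepsilon)$ rounds, with messages of $\tilde O(n)$ bits. This includes bipartite matching with the edges divided between the players.

The protocols come from the minimax theorem, and no bound on their running time is claimed.

The method rests on an uncrossing property of matroids. If many sets are nearly tight for a random base, then the numbers of base elements in the cells of their Venn diagram are nearly determined (Lemma 1). The players repeatedly announce what they expect the optimal primal and dual solutions to be. By that property, the closer they come to agreement, the better the coordinates Alice can propose for the remaining uncertainty, and the faster they agree.

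Several tools are borrowed. Exchanging conditional expectations and analysing them as a martingale comes from [1, 12]. Random nested partitions of a metric are used as in [7], and repeated regularization as in [2]. The removal of short cycles is from [10, 13], and the evaluation on a forest is a form of tree contraction [17]. The last stage is Frank's augmentation step. Balancing an approximate stage against augmentations is familiar from flow algorithms such as [16].

We use elementary matroid theory and convex analysis freely. We assume that $n$ is large, since for bounded $n$ Alice can send her matroid. *With high probability* means with failure probability at most $n^{-a}$, for any constant $a$ chosen in advance.

For a matroid $M$ with rank function $r$, let $P(M)$ be its base polytope and let $h_M(u)=\max(u\cdot x: x\in P(M))$. The $u$-maximal bases form a matroid $M^u$, and $P(M^u)$ is the subdifferential of $h_M$ at $u$. We need four known facts.

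(1) For $x\in P(M)$, the greedy algorithm gives
$$h_M(u)-u\cdot x=\int_{-\infty}^{\infty}\big(r(\{u>\theta\})-x(\{u>\theta\})\big)\,d\theta .$$
Hence a $u$-maximal point stays maximal when one nondecreasing function is applied to all coordinates of $u$. Also, $M^u$ is a direct sum of matroids on the classes of elements of equal weight.

(2) A base that is not $u$-maximal can be improved by a single exchange.

(3) [11, Lemma 2] Let $B$ be a $u$-maximal base. Take distinct elements $e_1,\dots,e_l\in B$ and $f_1,\dots,f_l\notin B$ such that each $B-e_i+f_i$ is a base and $u(e_i)=u(f_i)$. Suppose $B-e_i+f_j$ is not a base whenever $i<j$ and $u(e_i)=u(e_j)$. Then making all $l$ exchanges gives a $u$-maximal base.

(4) For matroids $N_1,N_2$ of equal rank $k$, let $\Delta(N_1,N_2)$ be the least value of $|B_1-B_2|$ over bases $B_i$ of $N_i$. Edmonds' theorem [9] says that $k-\Delta=\min_X(r_1(X)+r_2(S-X))$. Hence $\Delta\le\frac12\|x-y\|_1$ for all $x\in P(N_1)$ and $y\in P(N_2)$.

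The *atoms* of $X_1,\dots,X_m\subseteq S$ are the classes of elements that no $X_j$ separates. The random points in the next three lemmas take finitely many values.

**Lemma 1.** *Let $x$ be a random point of $P(M)$, let $X_1,\dots,X_m$ be fixed sets, and put $\tau=\sum_j \mathbb E\,(r(X_j)-x(X_j))$. There are numbers $b_C\in[0,|C|]$, one for each atom $C$, such that*
$$\mathbb E\sum_C|x(C)-b_C|\le 2(2+\ln m)\,\tau .$$

*Proof.* Let $N$ be a matroid and $u$ an integer vector. By (2), a base $B$ reaches a $u$-maximal base in at most $h_N(u)-u(B)$ exchanges. Taking convex combinations, any $y\in P(N)$ can be moved into $P(N^u)$ over an $\ell_1$-distance of at most $2(h_N(u)-u\cdot y)$.

First take $u=\sum_j\chi_{X_j}$ and move $x$ into $P(M^u)$. Since $h_M(u)\le\sum_jr(X_j)$, the expected distance is at most $2\tau$. Every $y\in P(M^u)$ satisfies
$$\sum_j\big(r(X_j)-y(X_j)\big)=\sum_j r(X_j)-h_M(u)\le\tau, \tag{5}$$
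and all terms on the left are nonnegative.

Now treat the sets one at a time. Let $N$ be the current matroid, initially $M^u$, and let $y$ be the current random point. If $t$ sets are untreated, (5) shows that one of them, say $X$, has $\mathbb E(r(X)-y(X))\le\tau/t$. Replace $N$ by $N^{\chi_X}$ and move $y$ into its base polytope. The expected distance is at most $2\tau/t$. The point remains in $P(M^u)$, so (5) still applies. Altogether the expected distance is at most $2(2+\ln m)\tau$.

The final matroid $N$ is not random, and all its bases meet each $X_j$ in the same number of elements. The sets with this property are closed under complementation. They are also closed under intersection: two such sets are tight for every base of $N$, and by submodularity so is their intersection. Thus all bases of $N$ meet an atom $C$ in the same number $b_C$ of elements. The final point has $y(C)=b_C$, which proves the lemma. □

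Put $\ell=\lceil2\log_2n\rceil$. A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_\ell$ of $S$, each refining the previous one, with $\mathcal P_\ell$ consisting of singletons. It can be written in $\tilde O(n)$ bits. Let $\Pi_i$ average a vector over the classes of $\mathcal P_i$, put $\Pi_{-1}=0$, and let $Q_i=\Pi_i-\Pi_{i-1}$. The $Q_i$ are projections onto mutually orthogonal subspaces, and their sum is the identity.

For random vectors write $\operatorname{Cov}(x,p)=\mathbb E\,(x-\mathbb Ex)\cdot(p-\mathbb Ep)$ and $\operatorname{Var}x=\operatorname{Cov}(x,x)$. An unmarked norm is Euclidean.

**Lemma 2.** *Fix $M$ and $u\in\mathbb R^S$. Let $(x,p)$ be random, with $p\in[0,1]^S$ and $x\in P(M^{u+p})$. Then $\sigma=\operatorname{Cov}(x,p)$ is nonnegative, and some hierarchy satisfies*
$$\operatorname{Var}(Q_ix)\le L\,2^i(\sigma+1/n),\qquad \operatorname{Var}(Q_ip)\le L\,2^{-i}n\qquad(0\le i\le\ell),$$
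*where $1\le L=O(\log^2n)$ depends only on $n$.*

*Proof.* Shrink every gap larger than 2 between consecutive values of $u$ to exactly 2, and shift so that $\min u=0$. This does not change the order of the coordinates of $q=u+p$. So we may assume $q\in[0,2n]^S$.

Let $X=\{q>\theta\}$, where $\theta$ is uniform in $[0,2n]$ and independent of $q$. With $\bar x=\mathbb Ex$, fact (1) gives
$$\sigma=\mathbb E\,(h_M(q)-q\cdot\bar x)=2n\,\mathbb E\,(r(X)-\bar x(X))\ge0 .$$
The set $X$ separates two elements $e,f$ with probability $\rho(e,f)/2n$, where $\rho(e,f)=\mathbb E|q(e)-q(f)|$.

Draw independent copies $X_1,X_2,\dots$ of $X$. For $i<\ell$, let $\mathcal P_i$ consist of the atoms of the first $2n\cdot2^i$ copies, and let $\tau_i$ be the sum of $r(X_j)-\bar x(X_j)$ over these copies. The mean of $\tau_i$ is $2^i\sigma$. Two elements lie in the same class of $\mathcal P_i$ with probability at most $\exp(-2^i\rho(e,f))$. By Markov's inequality and a union bound, with probability at least $\frac12-\ell/n>0$ we have, for all $i<\ell$,
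$$\tau_i\le2\ell\,2^i\sigma,\qquad\text{and}\qquad \rho(e,f)\le 3\cdot2^{-i}\ln n\ \text{ within each class of }\mathcal P_i .$$
Fix such a draw.

For $i<\ell$, apply Lemma 1. Since $|x(C)-b_C|\le|C|$,
$$\operatorname{Var}(Q_ix)\le\operatorname{Var}(\Pi_ix)\le\mathbb E\sum_{C\in\mathcal P_i}\frac{(x(C)-b_C)^2}{|C|}=O(\log n)\,\tau_i .$$
For $i=\ell$, use $\operatorname{Var}x\le n\le2^\ell/n$.

The variable $Z=q(e)-q(f)$ ranges over an interval of length 2. With $Z'$ an independent copy,
$$\operatorname{Var}Z=\tfrac12\mathbb E(Z-Z')^2\le\mathbb E|Z-Z'|\le2\rho(e,f).$$
So for $i\ge1$,
$$\operatorname{Var}(Q_ip)\le\operatorname{Var}(p-\Pi_{i-1}p)=\sum_{C\in\mathcal P_{i-1}}\frac1{2|C|}\sum_{e,f\in C}\operatorname{Var}(q(e)-q(f))\le6n\,2^{-i}\ln n .$$
For $i=0$, use $\operatorname{Var}p\le n$. □

In the next lemma the two inputs are drawn from a known joint distribution with finite support. Alice's input is a matroid $M$, and Bob's may be anything. A deterministic conversation may already have taken place; call its transcript the *history*. The vectors $x$ and $p$ are functions of both inputs, so neither player need know them.

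**Lemma 3.** *Fix $u\in\mathbb R^S$, $1/n\le\delta\le n$ and $0<\gamma\le n^{10}$. Suppose that always $p\in[0,1]^S$ and $x\in P(M^{u+p})$. Suppose also that any two input pairs with the same history and the same input for Bob satisfy*
$$(x-x')\cdot(p-p')\le-\gamma\|p-p'\|^2 . \tag{6}$$
*Then $\tilde O(\sqrt{n/\delta})$ further deterministic rounds, with messages of $\tilde O(n)$ bits, produce a vector $c\in[0,1]^S$ with $\gamma\,\mathbb E\|p-c\|^2\le2\delta$.*

*Proof.* Put $\eta=n^{-6}$, $K=4L(\ell+1)\sqrt n$ and $R=\lceil K/\sqrt\delta\rceil$. There are $2R$ rounds, and $2R\le n^2$.

In each round Alice conditions on her input and on everything said so far. She announces her conditional expectation of $(x,p)$, rounded down to multiples of $\eta$. She also announces a hierarchy given by Lemma 2 for her conditional distribution. Bob then announces his own conditional expectation of $(x,p)$, rounded in the same way.

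Let $\alpha_j$ be the mean of Alice's conditional covariance of $x$ and $p$ in round $j$, and let $-\beta_j$ be the mean of Bob's. Lemma 2 gives $\alpha_j\ge0$. Applying (6) to two independent samples from Bob's conditional distribution shows that $\beta_j$ is at least $\gamma$ times the mean of his conditional variance of $p$. Put $\lambda_j=\alpha_j+\beta_j$.

It suffices to show that some $\lambda_j\le\delta$. Such an index depends only on the distribution, so both players know it. If $c$ is the $p$-part of Bob's message in that round, then $\gamma\,\mathbb E\|p-c\|^2\le\beta_j+\gamma n\eta^2\le2\delta$. Suppose, then, that every $\lambda_j>\delta$.

Let $(x_t,p_t)$ be the expectation of $(x,p)$ given only the history and the first $t$ new messages. This is a martingale. Each $(x_t,p_t)$ is an average of conditional expectations of the last speaker that all round to the announced vector. So it differs from that speaker's actual conditional expectation by at most $\eta$ in each coordinate. Therefore $\mathbb E\,x\cdot p-\mathbb E\,x_t\cdot p_t$ is within $2n\eta$ of $\alpha_j$ for $t=2j-1$, and within $2n\eta$ of $-\beta_j$ for $t=2j$. Subtracting,
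$$\lambda_j\le\mathbb E\,(x_{2j}-x_{2j-1})\cdot(p_{2j}-p_{2j-1})+4n\eta . \tag{7}$$

Fix $j$, and let the $Q_i$ belong to the hierarchy announced in round $j$. From time $2j-1$ on, these projections are public, so $Q_ix_t$ and $Q_ip_t$ are martingales. Their increments are orthogonal. Hence, by Lemma 2,
$$\sum_{t\ge2j}\mathbb E\|Q_i(x_t-x_{t-1})\|^2\le\mathbb E\|Q_i(x-x_{2j-1})\|^2\le L2^i(\alpha_j+1/n)+n\eta^2\le 4L2^i\lambda_j ,$$
$$\sum_{t\ge2j}\mathbb E\|Q_i(p_t-p_{t-1})\|^2\le L2^{-i}n+n\eta^2\le2L2^{-i}n .$$
Sum (7) over rounds $j,\dots,2R$, split each inner product according to the $Q_i$, and apply the Cauchy–Schwarz inequality for each $i$. With $T_j=\lambda_j+\dots+\lambda_{2R}$, and using $n\lambda_j\ge1$, we obtain
$$T_j\le(\ell+1)L\sqrt{8n\lambda_j}+8Rn\eta\le K\sqrt{\lambda_j}.$$
Thus for $j\le R$,
$$\frac1{T_{j+1}}-\frac1{T_j}\ge\frac{\lambda_j}{T_j^2}\ge\frac1{K^2}.$$
It follows that $T_{R+1}\le K^2/R\le\delta R$. But $T_{R+1}$ is a sum of $R$ terms exceeding $\delta$, a contradiction. □

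We now remove the distribution.

**Lemma 4.** *Fix $u\in\mathbb R^S$, a number $n^{-1/2}\le\delta\le n$, and a finite family $\Psi$ of convex functions on $\mathbb R^S$, each $n^3$-Lipschitz in the maximum norm. Alice holds any matroid $M$ on $S$, and Bob holds any $\psi\in\Psi$. Let $F(p)=h_M(u+p)+\psi(p)$. In $\tilde O(\sqrt{n/\delta})$ rounds, with messages of $\tilde O(n)$ bits, they can find $c\in[0,1]^S$ such that, with high probability,*
$$F(c)\le\min_{p\in[0,1]^S}F(p)+\delta .$$
*The bounds do not depend on $u$ or $\Psi$.*

*Proof.* First fix a distribution on the input pairs. Let $\delta'=\delta/(100\log_2 n)$ and $\gamma_j=2^j\delta'/n$. Let $J$ be the first index with $\gamma_J\ge n^8$. Then $\delta'\ge1/n$ and $J\le10\log_2n+1$.

Start with $c_0=0$. For $j=0,\dots,J$, let $p_j$ minimize
$$F(p)+\tfrac12\gamma_j\|p-c_j\|^2$$
over the cube. Let $\varphi$ be the sum of $\psi$, the quadratic term, and the function equal to $0$ on the cube and $+\infty$ outside it. By optimality there is $x_j\in P(M^{u+p_j})$ with $-x_j\in\partial\varphi(p_j)$; fix one for each input pair. The function $\varphi$ is determined by Bob's input and the history, and it is $\gamma_j$-strongly convex. So $(x_j,p_j)$ satisfies (6), and Lemma 3 produces $c_{j+1}$ with
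$$\gamma_j\,\mathbb E\|p_j-c_{j+1}\|^2\le2\delta' .$$

We have $F(p_0)\le\min F+\delta'/2$. The choice of $p_{j+1}$ gives
$$F(p_{j+1})\le F(p_j)+\gamma_j\|p_j-c_{j+1}\|^2,$$
so each step adds at most $2\delta'$ in expectation. Since $F$ is $2n^3$-Lipschitz,
$$\mathbb E\,(F(c_{J+1})-F(p_J))\le2n^3\sqrt{2\delta'/n^8}\le\delta' .$$
The expected error of $c_{J+1}$ is therefore at most $(2J+2)\delta'\le\delta/4$.

There are finitely many input pairs. There are also finitely many deterministic protocols that obey our bounds on rounds and bits and output a point of the cube with coordinates in $n^{-6}\mathbb Z$. By the minimax theorem, some distribution on these protocols has expected error at most $\delta/4$ on every input pair. Its error is at most $\delta/2$ with probability at least $\frac12$.

Run $O(\log n)$ independent copies side by side. For each output, each player announces the value of his or her summand of $F$, minus its value at $0$, to within $\delta/8$. They keep the output with the smallest announced sum. This loses at most a further $\delta/2$. □

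The protocol has three stages. The first finds a splitting under which the two matroids have nearly equal maximal bases. The second finds such bases, and the third makes them equal. We use a parameter $\kappa$ with $4n^{-1/2}\le\kappa\le n$. In Claims 1 and 2, Alice and Bob hold matroids $N_1$ and $N_2$ of equal rank, and all messages have $\tilde O(n)$ bits.

**Claim 1.** *Let $w$ be a public integer vector with $\|w\|_\infty\le W\le2^n$, and let $d\ge\Delta(N_1,N_2)$ be public. In $\tilde O(\sqrt{n/\kappa}\,\log W)$ rounds the players can find an integer vector $p$ such that, with high probability,*
$$\Delta(N_1^{p},N_2^{w-p})\le d+O(\kappa\log nW).$$

*Proof.* We may assume $d\le n$. Define
$$F_0(p)=h_{N_1}(p)+h_{N_2}(w-p)+2d\|p\|_\infty .$$
A pair of bases with $|B_1-B_2|\le d$ shows that $F_0\ge-nW$ everywhere, while $F_0(0)\le nW$. Put $c_0=0$ and $\delta_j=2nW\cdot2^{-j}$. We maintain $F_j(c_j)\le\inf F_j+\delta_j$.

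Given $c_j$, define
$$F_{j+1}(p)=F_j(p)+\kappa\|p-c_j\|_\infty .$$
If $\|p-c_j\|_\infty>\delta_j/\kappa$, then $F_{j+1}(p)>F_{j+1}(c_j)$. So $F_{j+1}$ attains its minimum in the box of radius $\delta_j/\kappa$ about $c_j$. Map this box onto the unit cube and divide the function by the side length $2\delta_j/\kappa$. The required accuracy $\delta_{j+1}$ becomes $\kappa/4$. Lemma 4 now supplies $c_{j+1}$, with Bob's function consisting of all terms except $h_{N_1}$. As $N_2$ varies, these functions form a finite family.

Stop at the first $J$ with $\delta_J/\kappa\le n^{-a-2}$, where $n^{-a}$ is the permitted failure probability. Then $J=O(\log nW)=O(n)$. In particular, the Lipschitz bound of Lemma 4 holds throughout, and all calls succeed with high probability.

Let $p^*$ minimize $F_{J+1}$, so that $\|p^*-c_J\|_\infty\le n^{-a-2}$. Subgradients of the maximum norm have $\ell_1$-norm at most 1. Optimality of $p^*$ therefore gives $x\in P(N_1^{p^*})$ and $y\in P(N_2^{w-p^*})$ with
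$$\|x-y\|_1\le2d+(J+1)\kappa .$$
The players choose $\theta$ uniformly in $[0,1)$ and output $p=\lfloor c_J+\theta\rfloor$, coordinate by coordinate. With probability at least $1-n^{-a-1}$ this equals $\lfloor p^*+\theta\rfloor$, and then $w-p=\lceil w-p^*-\theta\rceil$. By (1), $x\in P(N_1^p)$ and $y\in P(N_2^{w-p})$. Now apply (4). □

**Claim 2.** *Given a public number $d\ge0$, the players can find bases $B_i$ of $N_i$ in $\tilde O(\sqrt{n/\kappa})$ rounds. If $d\ge\Delta(N_1,N_2)$, then $|B_1-B_2|\le d+O(\kappa\log^2n)$ with high probability.*

*Proof.* The players keep two public partitions $\mathcal A_1,\mathcal A_2$ of $S$, initially trivial, such that $N_i$ is a direct sum of matroids on the classes of $\mathcal A_i$. Let $H$ be the bipartite multigraph whose vertices are these classes and in which each element joins its two classes.

They perform $\lceil\log_2n\rceil$ phases. In each phase they draw $w$ uniformly from $\{1,\dots,n^{b}\}^S$, for a large constant $b$, and obtain $p$ from Claim 1. They replace $N_1,N_2$ by $N_1^p,N_2^{w-p}$. They refine $\mathcal A_1$ by the values of $p$ and $\mathcal A_2$ by the values of $w-p$. Finally they increase $d$ by the error term $O(\kappa\log n)$ of Claim 1.

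We show that, with high probability, $H$ has no cycle of length at most $2^i$ after phase $i$. Along a cycle of the new graph the alternating sums of $p$ and of $w-p$ vanish, and hence so does that of $w$. For a cycle fixed in advance this has probability at most $n^{-b}$. So it suffices to bound the number of candidates.

In the first phase there are at most $n^2$ candidates. Later, the old graph has no cycle of length at most $g=2^{i-1}$. A new cycle of length at most $2g$ is a closed trail of the old graph, and must be a single cycle there. Divide it into four paths of length at most $g/2$. Each path is determined by its ends, since two such paths with the same ends would contain a cycle of length at most $g$. So there are at most $(2n)^4$ candidates.

After the last phase, then, $H$ is a forest with high probability. (If it is not, the players announce arbitrary bases.) It remains to find bases attaining $\Delta(N_1,N_2)$ for the current matroids. Each vertex must choose a base of its summand, which labels its ends of the incident edges by 0 and 1. We must minimize the number of edges whose two labels differ.

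Decompose the forest recursively, starting from its components. From each piece remove one vertex; the remaining components are its children. The *boundary* of a piece consists of its edges to previously removed vertices. If a piece has at most two boundary edges, remove a centroid. If it has three, remove the vertex common to the three paths between their inner ends; each child then has at most two. Boundaries never exceed three edges, and sizes halve every two levels, so the depth is $O(\log n)$.

For each piece form a table with at most eight entries. For each labelling of the outer ends of the boundary, it gives the least number of disagreeing edges incident with the piece. The owner of the removed vertex can compute this table from those of the children. The tables are announced from the bottom up, one level per round, and optimal choices are then announced from the top down. Every message has $O(n\log n)$ bits. The resulting bases are also bases of the original matroids. □

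The third stage is the augmentation of [11], written for a pair of bases.

**Claim 3.** *Let $M_1,M_2$ have rank $k$. Suppose the players know an integer splitting $s=s_1+s_2$ and $s_i$-maximal bases $B_i$ of $M_i$, with $B_1\ne B_2$. In one round, with messages of $O(n^2)$ bits, they either learn that there is no common base or obtain data of the same kind with $|B_1-B_2|$ smaller by one.*

*Proof.* Each player announces all single exchanges of his or her base. Both form a digraph on $S$ with two kinds of arcs:

I. If $B_1-e+f$ is a base of $M_1$, there is an arc $e\to f$ of length $s_1(e)-s_1(f)$.

II. If $B_2-e+f$ is a base of $M_2$, there is an arc $f\to e$ of length $s_2(e)-s_2(f)$.

All lengths are nonnegative. Let $T$ be the set reachable from $B_1-B_2$.

*Case 1: $T$ misses $B_2-B_1$.* No arc leaves $T$, so $r_1(S-T)=|B_1-T|$ and $r_2(T)=|B_2\cap T|<|B_1\cap T|$. The two ranks sum to less than $k$, and there is no common base.

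*Case 2: $T$ meets $B_2-B_1$.* Let $D$ be the distance from $B_1-B_2$ to $B_2-B_1$. Let $\pi(e)$ be the smaller of $D$ and the distance from $B_1-B_2$ to $e$. Replace $s_1,s_2$ by $s_1+\pi,s_2-\pi$. The lengths stay nonnegative, so both bases stay maximal by (2).

There is now a path of length zero from $B_1-B_2$ to $B_2-B_1$. Choose one with the fewest arcs and make its exchanges. It has no shortcut of length zero. Hence (3) applies to its arcs of kind I in their order along the path, and to its arcs of kind II in reverse order. Both new sets are thus maximal bases. The vector $\chi_{B_1}-\chi_{B_2}$ changes only at the two ends of the path, where it becomes zero. □

## Complexity of the Protocol

If either matroid has rank less than $k$, its owner says so. Otherwise both are truncated to rank $k$. Assume first that $W\le2^n$ and that a common base exists.

Claim 1, with $w=s$ and $d=0$, gives a splitting $s_1=p$, $s_2=s-p$ such that $\Delta(M_1^{s_1},M_2^{s_2})\le d_1$, where $d_1=O(\kappa\log nW)$. Claim 2, applied to these two matroids with $d=d_1$, gives $s_i$-maximal bases with $|B_1-B_2|\le d_2$, where $d_2=d_1+O(\kappa\log^2n)$. Both statements hold with high probability, and $d_1,d_2$ are known in advance. At most $d_2$ applications of Claim 3 then make the bases equal. The number of rounds is
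$$\tilde O\big((\sqrt{n/\kappa}+\kappa)\log W\big),$$
which is $\tilde O(n^{1/3}\log W)$ for $\kappa=n^{1/3}$.

The first two stages have a prescribed length on every input. The players enter the third only if $|B_1-B_2|\le d_2$. So the bound also holds when there is no common base.

If $W>2^n$, they start from $s_1=0$, $s_2=s$ and any maximal bases, and use Claim 3 at most $n\le\log_2W$ times.

*Remark.* We do not prove that the exponent $1/3$ is best possible. Chakrabarty, Chen and Khanna [6] show that $n^{1/3}/\mathrm{polylog}\,n$ rounds of polynomially many rank queries are necessary for matroid intersection. Their bound does not apply here, because each player knows an entire matroid. For the same reason, our protocol does not give an algorithm in the rank-query model.

### Weight Splitting Protocol

**Input:** $M_1$ for Alice and $M_2$ for Bob, both truncated to rank $k$; public integer weights $s$ with $\|s\|_\infty\le W\le2^n$.

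**Output:** A common base with an optimal integer splitting, or the report "none".

*Step 1*

1.0. Put $\kappa=n^{1/3}$.

1.1. Obtain $p$ from Claim 1 with $w=s$ and $d=0$. Put $s_1=p$ and $s_2=s-p$.

*Step 2*

2.0. Obtain $B_1,B_2$ from Claim 2 for $M_1^{s_1},M_2^{s_2}$ with $d=d_1$.

2.1. If $|B_1-B_2|>d_2$, report "none" and stop.

*Step 3*

3.0. If $B_1=B_2$, output $B_1,s_1,s_2$ and stop.

3.1. Apply Claim 3. In Case 1 report "none" and stop. In Case 2 go to 3.0.

A common base that is $s_1$-maximal in $M_1$ and $s_2$-maximal in $M_2$ has maximum weight among the common bases. This establishes our main result.

**Theorem 1.** *Let two players with shared randomness and unrestricted local computation each hold a matroid on the same $n$ elements. Let $k$ and integer weights $s$ with $\|s\|_\infty\le W$, $W\ge2$, be public. There is a protocol with $\tilde O(n^{1/3}\log W)$ rounds and messages of $O(n^2)$ bits that behaves as follows. If a $k$-element common independent set exists, then with high probability the protocol outputs one of maximum weight, together with an integer splitting that certifies it. In all other cases it reports "none".*

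Only the third stage uses long messages. Omitting it gives the second result.

**Theorem 2.** *In the same model, let $0<\varepsilon\le1$. In $\tilde O(1/\sqrt\varepsilon)$ rounds, with messages of $\tilde O(n)$ bits, the players can find a common independent set whose size is, with high probability, within $\varepsilon n$ of the maximum.*

*Proof.* We may assume $\varepsilon\ge1/(2n)$, since an error below 1 is no error. Truncate both matroids to the smaller of their ranks, $k$. The maximum size of a common independent set is $k-\Delta$, where $\Delta=\Delta(M_1,M_2)$. Choose $\kappa=\Theta(\varepsilon n/\log^2n)$ so that the error term in Claim 2 is at most $\varepsilon n$.

Call a run of Claim 2 with an integer $d$ *successful* if it returns bases with $|B_1-B_2|\le d+\varepsilon n$. The run with $d=k$ always succeeds. Binary search finds, in $O(\log n)$ runs, a successful $d$ such that either $d=0$ or the run with $d-1$ failed. With high probability every run made with $d\ge\Delta$ succeeds, so the value found is at most $\Delta$. Then $B_1\cap B_2$ is a common independent set of size at least $k-\Delta-\varepsilon n$. □

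In the two-party setting, with additive error $\varepsilon n$, this improves the rate $\tilde O(1/\varepsilon)$ that follows from [3] for matchings.

**Corollary.** *In the same model, let the edges of a bipartite graph on $n$ vertices, with a public bipartition, be divided between the two players. In $\tilde O(1/\sqrt\varepsilon)$ rounds, with messages of $\tilde O(n)$ bits, they can find a matching whose size is, with high probability, within $\varepsilon n$ of the maximum.*

*Proof.* Let the sides be $U$ and $V$, and put $S=U\cup V$. Call $I\subseteq S$ independent for Alice if her edges can match $I\cap U$ into $V-I$. This is a transversal matroid: an element of $U$ may be assigned to any of its neighbours, and an element of $V$ only to itself. Call $I$ independent for Bob if his edges can match $I\cap V$ into $U-I$.

If $I$ is independent for both, the two matchings are vertex-disjoint and have $|I|$ edges in total. They can be announced in one round. Conversely, given any matching, the $U$-ends of Alice's edges and the $V$-ends of Bob's edges form a common independent set of the same size. Apply Theorem 2. □
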